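# How Often Does One More Review Hurt a High Quality Firm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the word of mouth model of Foroughifar and Soberman (2021), a monopolist knows its quality, and each consumer hears one signal whose precision she may fail to recognize. We give every consumer $n$ conditionally independent, inconclusive reviews and ask who gains from one more. We assume that the bad product is worth at most its cost, and we study the equilibrium that is best for the high quality firm. If any positive fraction of consumers cannot recognize precision, additional reviews never stop hurting this firm. The long-run share (logarithmic density) of harmful reviews depends only on average precision. It rises from $1-1/\sqrt2\approx29.3\%$ to $1/3$ as precision improves, although the stakes shrink exponentially in $n$. Between a third and a half of all reviews help the low quality firm. If all consumers recognize precision, both effects eventually stop, except possibly for an explicit arithmetic class of precision distributions. We also compute the harmful share for every inconclusive review format when all consumers read it alike.

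## 1. Introduction

A firm with a good product can improve word of mouth by making each opinion more reliable or by putting more opinions in front of each buyer. Foroughifar and Soberman (2021), henceforth FS, study the first option. Their consumers each hear one signal. *Sophisticated* consumers see how precise it is, while *naive* consumers see only whether it is favorable. When the bad product has little value, FS find that precision hurts a high quality firm up to a threshold and helps it afterwards. It always hurts a low quality firm.

We study the second option. FS suggest in a footnote that the number of signals should not matter qualitatively. One would then expect a threshold again: once buyers are well informed, each further review should help the good firm and hurt the bad one. We ask whether such a threshold exists and, if it does not, how often a review works in the wrong direction.

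We keep the FS game, allow any prior and any nondegenerate distribution of precision short of certainty, and give each consumer $n$ reviews. In the base model the bad product is worth no more than it costs. We select the pooling equilibrium that FS select, which here is the high quality firm's best equilibrium.

Our main finding is that there is no threshold if some consumers are naive. A fixed long-run share of reviews lowers the high quality firm's profit. This share always lies between $1-1/\sqrt2$ and $1/3$, and it *increases* with average precision. It does not depend on the prior or on how many consumers are naive. A positive share of reviews hurts the good firm and helps the bad firm at the same time.

Our second finding is that recognizing precision restores the threshold. In a fully sophisticated market, every review eventually helps the good firm and hurts the bad one. This holds for the FS precision distribution, for every continuous distribution, and more generally outside one arithmetic class.

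Our third finding concerns the choice of market. With one very precise signal, FS show that the good firm prefers naive consumers and the bad firm prefers sophisticated ones. With enough reviews, both preferences are reversed.

Section 2 discusses earlier work. Section 3 contains the model and main results. Section 4 treats arbitrary review formats and a bad product that is worth more than its cost. Section 5 concludes. Proofs are in Appendix A.

## 2. Related Literature

Lewis and Sappington (1994) and Johnson and Myatt (2006) show that a seller tends to prefer extreme levels of buyer information. Voorneveld and Weibull (2011) and FS vary the precision of a buyer's signal when the seller knows quality. Kartik and Zhong (2023) study payoffs across information structures under adverse selection. Benkert and Schmutzler (2026) find that more ratings need not raise sales when tastes differ. It is therefore known that information can hurt a seller. We determine how often it does so as independent evidence accumulates.

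A second literature studies large samples. Moscarini and Smith (2002) and Frick, Iijima and Ishii (2024) rank experiments and learning biases by the rate at which a decision maker's loss vanishes. Immorlica et al. (2026) use Rényi divergences to compare a mixture of sources with its average signal. We borrow the idea of comparing rates, and we do not claim as new the fact that knowing the source speeds up learning. A rate, however, does not determine the sign of one increment. For a Bayesian decision maker that sign is never negative, because she can ignore a review. A firm cannot make its customers ignore one.

Our tail estimates follow Bahadur and Ranga Rao (1960). Oscillation in the sample size is also familiar from binomial inference (Brown, Cai and DasGupta, 2001). To our knowledge, the frequency of profit reversals, its sharp bounds, and its connection to the recognition of precision are new.

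## 3. The Base Model

A monopolist sells to a unit mass of consumers with unit demand. Quality is $Q\in\{G,B\}$, with prior $\Pr(G)=\mu\in(0,1)$. Values and prices are measured net of a common marginal cost. The good product is worth $1$ and the bad product is worth $v\le0$. The case $v=0$ is the case $v_B=0$ of FS. Section 4.2 considers $v>0$.

Each consumer privately reads $n$ reviews, which are independent given $Q$. A review has a precision $w$, drawn independently of $Q$, and it points to the true quality with probability $w$. The distribution $F$ of $w$ is nondegenerate on $[\frac12,1)$ and has mean $m$. In FS, $w$ is equally likely to be $\frac12$ or $h$. We call this the *FS distribution* and take $h\in(\frac12,1)$.

### 3.1 Consumer Beliefs

A fraction $\lambda$ of consumers is sophisticated and sees each review's precision and valence. The rest are naive and see only the valence. All are Bayesian. The log-likelihood ratio of one review, or its *score*, is
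$$Z^S=\pm\log\frac{w}{1-w}\qquad\text{or}\qquad Z^N=\pm a,\quad a=\log\frac m{1-m},$$
with the sign given by the valence. Let $X_n^S$ and $X_n^N$ be the sums of $n$ scores. When the price conveys no information, a consumer with total score $t$ is willing to pay
$$p(t)=1-\frac{(1-v)(1-\mu)}{1-\mu+\mu e^t}.$$

### 3.2 The Game and Equilibrium

The firm observes $Q$ and posts a price. Consumers see the price and their reviews, and decide whether to buy. At the pooling price $p(t)$, a firm of quality $Q$ sells
$$D_n^Q(t)=\lambda P_Q(X_n^S\ge t)+(1-\lambda)P_Q(X_n^N\ge t).$$
Define
$$H_n=\sup_t\,p(t)D_n^G(t),\qquad L_n=p(t_n)D_n^B(t_n),$$
where $t_n$ is any maximizer. A maximizer exists when $H_n>0$, which holds for all large $n$, and for all $n$ if $v=0$.

**Lemma 1.** *If $H_n>0$, pooling at $p(t_n)$ is a perfect Bayesian equilibrium (PBE) that satisfies the Intuitive Criterion. No PBE, pure or mixed, gives the high quality firm more than $H_n$, however consumers break ties.*

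We say that review $n+1$ is *harmful* if $H_{n+1}<H_n$. The *share* of a set $A$ of integers is its logarithmic density,
$$\lim_{M\to\infty}\frac1{\log M}\sum_{n\in A,\ n\le M}\frac1n.$$
This equals the ordinary limiting frequency whenever the latter exists.

### 3.3 Results

For a score $Z$, let
$$\varphi(x)=E_G\,e^{-xZ},\qquad R=\max_{0\le x\le1}\frac{-\log\varphi(x)}{1+x}.\tag{1}$$
The function $\log\varphi$ is strictly convex and vanishes at $0$ and $1$. Hence $R>0$, and there is a unique maximizer $s\in(0,1)$. We compute $(R,s)$ from $Z^N$ when $\lambda<1$, and from $Z^S$ when $\lambda=1$. The symbol $\asymp$ means that a ratio stays between positive constants as $n\to\infty$.

**Proposition 1.** *Profits satisfy*
$$1-H_n\asymp e^{-nR}\,n^{-1/(2+2s)}\qquad\text{and}\qquad L_n\asymp(1-H_n)^2.$$

The good firm falls short of its full information profit because it discounts and because it loses some sales. Equation (1) balances these two losses. Naive consumers learn more slowly, so even a small group of them eventually accounts for almost all lost sales and determines the price.

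**Corollary 1.** *For all sufficiently large $n$, $H_n$ is strictly increasing in $\lambda$ on $[0,1]$, and $L_n$ is lower at $\lambda=1$ than at $\lambda=0$.*

#### 3.3.1 A Market with Some Naive Consumers

Using the naive values of $s$ and $R$, define
$$\eta(m)=\frac s{1+s},\qquad\theta(m)=\frac12-\frac R{2a}.$$

**Lemma 2.** *As $m$ goes from $\frac12$ to $1$, $\eta$ increases strictly from $1-1/\sqrt2$ to $\frac13$, and $\theta$ decreases strictly from $\frac12$ to $\frac13$. Moreover, $0<1-2\theta<\eta$.*

**Proposition 2.** *Let $v\le0$ and $\lambda<1$. For every prior and every $F$ with mean $m$:*

*(a) The high quality firm's profit falls for a share $\eta(m)$ of reviews and rises for a share $1-\eta(m)$.*

*(b) The low quality firm's profit rises for a share $\theta(m)$ of reviews. Up to a set of share zero, these are the reviews that lower the price.*

*(c) A share $(\eta+2\theta-1)/2>0$ of reviews both hurts the high quality firm and helps the low quality firm.*

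*(d) For large $n$, harmful reviews recur with bounded gaps and never occur twice in a row.*

*For all but countably many $m$, these shares are ordinary limiting frequencies.*

To see why, note that a naive consumer never dismisses a review. Each one moves her score by exactly $a$. The possible scores form a ladder with rungs $2a$ apart, and one more review shifts the ladder by half a step.

If the firm keeps its old price, it loses the marginal naive buyers whose new review is unfavorable. It gains no naive buyers, because a favorable review carries a consumer only halfway up from the rung below. The firm must therefore raise its price and sell less, or cut its price and sell more. When the old price balanced the two losses well, both moves reduce profit. The proof shows that the ladder's position rotates around a circle, and that the well-balanced positions form an arc of length exactly $\eta$.

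Table 1 gives an example. The seventh review hurts the good firm and raises the bad firm's profit by almost half. The ninth hurts both. For this precision, the shares in (a), (b) and (c) are about $29.4\%$, $46.5\%$ and $11.2\%$.

**Table 1.** A naive market with the FS distribution ($h=0.9$, $\mu=\frac12$, $v=0$).

| Reviews $n$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| Price | 0.700 | 0.845 | 0.700 | 0.845 | 0.927 |
| Sales if $Q=G$ | 0.837 | 0.744 | 0.874 | 0.806 | 0.730 |
| $H_n$ | 0.586 | 0.629 | **0.612** | 0.681 | **0.676** |
| $L_n$ | 0.114 | 0.060 | **0.088** | 0.049 | 0.023 |

#### 3.3.2 A Sophisticated Market

Call $F$ *exceptional* if $\log\frac w{1-w}$ is almost surely an odd multiple of one fixed positive number. The FS distribution is not exceptional. Nor is any distribution with an atom at $\frac12$ or with a continuous part.

**Proposition 3.** *Let $v\le0$ and $\lambda=1$.*

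*(a) If $F$ is not exceptional, then $H_{n+1}>H_n$ and $L_{n+1}<L_n$ for all sufficiently large $n$.*

*(b) For the FS distribution, once $H_n$ exceeds the no-review profit $\max\{p(0),0\}$, every further review strictly raises it.*

Under the FS distribution, a sophisticated consumer ignores uninformative reviews. The rungs of her ladder stay in place, and the firm can keep its price and sell more. With the parameters of Table 1, a sophisticated market has $H_2\ge0.9\times0.6525>\frac12$, so no review after the second is harmful. Making one percent of these consumers naive raises the harmful share from zero to about $29.4\%$.

## 4. Extensions

### 4.1 Arbitrary Review Formats

Reviews may be star ratings or text, and good and bad news need not be symmetric. Suppose every consumer observes $n$ conditionally independent draws of the same kind of signal. Assume that its laws under $G$ and $B$ are distinct and mutually absolutely continuous. Let $Z$ be its score and define $s$ by (1).

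Call $Z$ *lattice* if it is concentrated on a set $\alpha+d\mathbb Z$. In that case take $d$ maximal and $0\le\alpha<d$, and put $\beta=d-\alpha$.

**Proposition 4.** *Let $v\le0$.*

*(a) If $Z$ is not lattice, or if $\alpha=0$, only finitely many reviews are harmful.*

*(b) Otherwise the harmful share is*
$$\frac1{(1+s)d}\,\log\max\left\{1,\ \frac{(\varphi(s)e^{s\alpha}-1)(e^\beta-1)}{(1-\varphi(s)e^{-s\beta})(1-e^{-\alpha})}\right\}.$$

*(c) The harmful share is at most $s/(1+s)$, with equality if and only if $Z$ takes exactly two values. Its supremum over all formats is $\frac12$. Its supremum over symmetric formats, where $Z$ under $B$ is distributed as $-Z$ under $G$, is $\frac13$. Neither is attained.*

This also gives the harmful share for the exceptional distributions left out of Proposition 3. Part (c) explains the role of naivety. Failing to recognize precision turns any $F$ into a two-valued score, which is exactly the case of equality.

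### 4.2 A Bad Product Worth More Than Its Cost

If $v>0$, the bad firm can secure $v$. Since $L_n\to0$, the pooling equilibrium above eventually fails. FS handle such cases in a naive market by letting the bad firm mix between $v$ and the good firm's price. For large $n$, an equilibrium of their form is the best one for the good firm if indifferent consumers buy.

**Proposition 5.** *Let $\lambda=0$ and $0<v<1$, and consider the high quality firm's greatest PBE profit.*

*(a) If indifferent consumers always buy, one more review lowers this profit with limiting frequency $m>\frac12$.*

*(b) If indifferent consumers may randomize and condition on their reviews, this profit is eventually nondecreasing in $n$.*

In (a), the price must keep the bad firm indifferent about imitating. Most additional reviews let an imitator reach more buyers, which forces the price down. In (b), indifferent buyers discipline the imitator themselves. Unlike the base model, this case therefore depends on how ties are broken.

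## 5. Conclusions and Implications

When the bad product is worth at most its cost, the quantity of word of mouth behaves differently from its precision. Enough reviews bring a good firm close to its full information profit. Yet as long as some consumers merely count opinions, roughly three reviews in ten set it back. Tools that reveal precision, such as expert badges, raise its profit once reviews are plentiful. For non-exceptional precision distributions they also end the reversals, but only if they reach every consumer.

Two limits should be kept in mind. The amounts at stake decline exponentially, so reversals matter most at moderate numbers of reviews. We have also assumed that all consumers read the same number of reviews, as they might when a platform displays a fixed number. We have not analyzed markets in which that number varies across consumers.

## References

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics*, 31.

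Benkert, J.-M. and Schmutzler, A. (2026). A theory of likes. arXiv:2408.11362.

Brown, L. D., Cai, T. T. and DasGupta, A. (2001). Interval estimation for a binomial proportion. *Statistical Science*, 16.

Foroughifar, M. and Soberman, D. (2021). Is more precise word of mouth better for a high quality firm? ... Not always. arXiv:2105.01040.

Frick, M., Iijima, R. and Ishii, Y. (2024). Welfare comparisons for biased learning. *American Economic Review*, 114.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Immorlica, N., Lucier, B., Mukhin, Y., Thomas, C. and Xu, R. (2026). Learning from a mixture of information sources. arXiv:2609.33214.

Johnson, J. P. and Myatt, D. P. (2006). On the simple economics of advertising, marketing, and product design. *American Economic Review*, 96.

Kartik, N. and Zhong, W. (2023). Lemonade from lemons: Information design and adverse selection. arXiv:2305.02994.

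Lewis, T. R. and Sappington, D. E. M. (1994). Supplying information to facilitate price discrimination. *International Economic Review*, 35.

Moscarini, G. and Smith, L. (2002). The law of large demand for information. *Econometrica*, 70.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*, 36.

Voorneveld, M. and Weibull, J. W. (2011). A scent of lemon: Seller meets buyer with a noisy quality observation. *Games*, 2.

## Appendix A

### Proof of Lemma 1

Let consumers attribute every off-path price to $B$. A deviation then earns at most zero, so pooling is a PBE. The greatest conceivable profit from a deviation is the same for both types, and $L_n\le H_n$. Any price that is equilibrium dominated for $B$ is therefore equilibrium dominated for $G$, and the Intuitive Criterion holds.

Now take any PBE in which $G$ earns a positive profit. No review is conclusive, so $B$ could earn a positive profit by imitation. Let $g_G,g_B$ be the densities of the two price distributions with respect to their sum. A price with $g_G=0$ reveals $B$ and earns at most zero, so $B$ almost never uses one.

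The set $\{g_G\le g_B\}$ has positive probability for $B$. Hence $\{0<g_G\le g_B\}$ has positive probability for $G$. At these prices, the belief before reading reviews is at most $\mu$. A consumer with score $t$ then pays at most $p(t)$, so $G$ earns at most $H_n$. Almost every price that $G$ uses yields its equilibrium profit, which proves the bound. ∎

### Proof of Proposition 1

We prove a sharper expansion for later use. Let $Z$ be the score defining $(R,s)$, and let $X_n$ be its $n$-fold sum. The argument also covers the setting of Section 4.1, whose lattice notation we use.

The function $\log\varphi(x)+(1+x)R$ is nonnegative and vanishes at the interior point $s$. Hence
$$\varphi(s)=e^{-(1+s)R},\qquad(\log\varphi)'(s)=-R.\tag{A.1}$$
Put
$$\tau_n=nR+\frac{\log n}{2(1+s)},\qquad\text{so that}\qquad\varphi(s)^n=\sqrt n\,e^{-(1+s)\tau_n}.$$
Let $\Gamma_n=n\alpha-\tau_n+d\mathbb Z$ if $Z$ is lattice, and $\Gamma_n=\mathbb R$ otherwise.

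*Step 1: Tails.* We use the local limit theorems. Let $U_n$ be a sum of $n$ i.i.d. centered variables with variance $\sigma^2\in(0,\infty)$, and let $\mathfrak n$ be the standard normal density.

- For lattice summands of maximal span $d$, we have $\sigma\sqrt n\,P(U_n=x)-d\,\mathfrak n(x/(\sigma\sqrt n))\to0$ uniformly over the lattice of $U_n$ (Gnedenko and Kolmogorov, 1954).
- For nonlattice summands and fixed $\varepsilon>0$, we have $\sigma\sqrt n\,P(x\le U_n<x+\varepsilon)-\varepsilon\,\mathfrak n(x/(\sigma\sqrt n))\to0$ uniformly in $x$ (Stone, 1965).

Tilt the law of each score under $G$ by $e^{-sZ}/\varphi(s)$. The tilted mean is $R$ by (A.1), and the tilted variance is finite because $0<s<1$. Since $dP_B/dP_G=e^{-X_n}$,
$$\begin{aligned}P_G(X_n<t)&=\varphi(s)^ne^{st}\,\tilde E\big[e^{s(X_n-t)};X_n<t\big],\\P_B(X_n\ge t)&=\varphi(s)^ne^{-(1-s)t}\,\tilde E\big[e^{-(1-s)(X_n-t)};X_n\ge t\big].\end{aligned}\tag{A.2}$$

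Take $t=\tau_n+y$ with $y\in\Gamma_n$ bounded, so that $t-nR=o(\sqrt n)$. Then $\sqrt n$ times each expectation converges to a positive constant independent of $y$. In the lattice case, sum the local limit theorem against the geometric weights, using its uniformity for domination. In the nonlattice case, do the same over intervals of length $\varepsilon$ and let $\varepsilon\to0$. Thus there are $C,C'>0$ such that, uniformly for bounded $y\in\Gamma_n$,
$$\begin{aligned}P_G(X_n<\tau_n+y)&=e^{-\tau_n}\big(Ce^{sy}+o(1)\big),\\P_B(X_n\ge\tau_n+y)&=e^{-2\tau_n}\big(C'e^{-(1-s)y}+o(1)\big).\end{aligned}\tag{A.3}$$

*Step 2: Mixed markets.* Suppose $\lambda<1$. We have $e^{-Z^N}=E_G[e^{-Z^S}\mid\text{valence}]$. Since $F$ is nondegenerate, Jensen's inequality gives
$$\varphi_S(x)<\varphi_N(x)\qquad(0<x<1).\tag{A.4}$$
The identities (A.2) also hold for $Z^S$ at the naive value of $s$, and the expectations in them are at most one. At $t=\tau_n+O(1)$, the two sophisticated tails are therefore $o(e^{-\tau_n})$ and $o(e^{-2\tau_n})$. So (A.3) holds for $1-D_n^G$ and $D_n^B$, once $1-\lambda$ is absorbed into $C$ and $C'$.

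*Step 3: The optimal price.* Let $c=(1-v)(1-\mu)/\mu$, so that $1-p(t)\sim ce^{-t}$, and define
$$f(y)=ce^{-y}+Ce^{sy}.$$
Let $\hat y$ be the least point of $\Gamma_n$ that is at least $y$. Uniformly for bounded real $y$,
$$e^{\tau_n}\big[1-p(\tau_n+y)D_n^G(\tau_n+y)\big]=ce^{-y}+Ce^{s\hat y}+o(1).\tag{A.5}$$
In particular, $1-H_n=O(e^{-\tau_n})$.

Both $1-p(t_n)$ and $1-D_n^G(t_n)$ are at most $1-H_n$. The first inequality bounds $t_n-\tau_n$ below. The second bounds it above, by (A.3) and monotonicity of demand.

Let $y_n$ be $t_n-\tau_n$ rounded up to $\Gamma_n$. Comparing (A.5) at the optimum with its values on $\Gamma_n$ gives
$$t_n=\tau_n+y_n+o(1),\qquad f(y_n)=\min_{\Gamma_n}f+o(1).$$
Consequently,
$$1-H_n=e^{-\tau_n}\Big(\min_{\Gamma_n}f+o(1)\Big),\qquad L_n=e^{-2\tau_n}\big(C'e^{-(1-s)y_n}+o(1)\big).\tag{A.6}$$
Since $y_n$ is bounded, the proposition follows. ∎

### Proof of Corollary 1

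Use the price that is optimal at $\lambda=0$. By Steps 1 and 2, for large $n$ a sophisticated consumer is strictly more likely than a naive one to buy the good product at this price. Hence $H_n(\lambda)\ge H_n(0)+\lambda\varepsilon_n$ for some $\varepsilon_n>0$. As a supremum of affine functions, $H_n$ is convex in $\lambda$, so it is strictly increasing.

By (A.4), the sophisticated value of $R$ exceeds the naive value. Proposition 1 then gives the comparison of $L_n$. ∎

### Proof of Lemma 2

Put $b=a/2$ and $x=(1-z)/2$. Then $\varphi(x)=\cosh(bz)/\cosh b$. This is even in $z$, so the maximum in (1) has $z\ge0$, and
$$\frac Ra=\max_{0\le z\le1}\frac1{3-z}\int_z^1\tanh(by)\,dy.$$
The right side increases strictly in $b$. It tends to $0$ as $b\to0$, and to $\max_z\frac{1-z}{3-z}=\frac13$ as $b\to\infty$. This proves the claim about $\theta$.

The maximizer $z=1-2s$ lies in $(0,1)$. Its first-order condition is
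$$J(z,b):=\int_z^1\left(\frac{\tanh by}{\tanh bz}-1\right)dy=2.$$
The function $J$ decreases strictly in $z$. It also decreases strictly in $b$, because the elasticity of $\tanh x$, namely $2x/\sinh2x$, is strictly decreasing. So the solution $z$ decreases strictly in $b$.

As $b\to0$, $J\to(1-z)^2/(2z)$, which equals $2$ at $z=3-2\sqrt2$. As $b\to\infty$, $J\to0$ for each $z>0$. Thus $s$ increases from $\sqrt2-1$ to $\frac12$, which proves the claim about $\eta$.

Finally,
$$e^{sa-(1+s)R}=\varphi(s)e^{sa}=m+(1-m)e^{2sa}>1,$$
so $1-2\theta=R/a<\eta$. ∎

### Proof of Proposition 2

Steps 1–3 treat a general lattice score. The naive score has $d=2a$ and $\alpha=\beta=a$.

*Step 1: The rotation.* The function $f$ is strictly convex and tends to infinity in both directions. So there is a unique $y^*$ with $f(y^*)=f(y^*+d)$. The minimizers of $f$ on any translate of $d\mathbb Z$ are its points in $[y^*,y^*+d]$.

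Write the point of $\Gamma_n$ in $[y^*,y^*+d)$ as $y^*+du_n$. Then
$$u_n\equiv n\theta-\kappa\log n-y^*/d\pmod1,\qquad\theta=\frac{\alpha-R}d,\quad\kappa=\frac1{2d(1+s)}.$$
For the naive score, this $\theta$ is $\theta(m)$.

For each integer $k\ne0$, the sums $\sum_{n\le M}e^{2\pi ikn\theta}n^{-1-2\pi ik\kappa}$ are bounded. This follows by partial summation if $k\theta\notin\mathbb Z$, and by comparison with $\int_1^Mx^{-1-2\pi ik\kappa}dx$ otherwise. By Weyl's criterion with weights $1/n$, the share of $n$ for which $u_n$ lies in an arc equals the arc's length.

If $\theta$ is irrational, partial summation also gives $\sum_{n\le M}e^{2\pi iku_n}=O(\log M)$, so the same holds for ordinary frequencies. By Lemma 2, $\theta(m)$ is rational for only countably many $m$.

*Step 2: One more review.* For $u\in[0,1]$ and $y=y^*+du$, let $\xi$ be the ratio of the two terms of $f(y)$. The equation defining $y^*$ gives
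$$\xi=\frac{ce^{-y}}{Ce^{sy}}=\xi_0e^{-(1+s)du},\qquad\xi_0=\frac{e^{sd}-1}{1-e^{-d}}.\tag{A.7}$$

If $y\in\Gamma_n$, then, up to a shift of $o(1)$, $\Gamma_{n+1}$ consists of the points $y+\delta-R$ with $\delta\in\alpha+d\mathbb Z$. By (A.1) and (A.6),
$$\frac{1-H_{n+1}}{1-H_n}=T(u_n)+o(1),\qquad T(u)=\min_{\delta\in\alpha+d\mathbb Z}\frac{\xi e^{-\delta}+\varphi(s)e^{s\delta}}{\xi+1}.\tag{A.8}$$
The function $T$ is continuous. The fraction is convex in $\delta$ and is less than one at $\delta=0$.

When $\alpha>0$, it follows that $T>1$ exactly when the fraction exceeds one at both $\delta=\alpha$ and $\delta=-\beta$. This condition is
$$\xi_-:=\frac{1-\varphi(s)e^{-s\beta}}{e^\beta-1}<\xi<\frac{\varphi(s)e^{s\alpha}-1}{1-e^{-\alpha}}=:\xi_+.\tag{A.9}$$
If $\xi<\xi_-$ or $\xi>\xi_+$, then $T<1$.

*Step 3: Two-valued scores.* Suppose $Z\in\{\alpha,-\beta\}$. Since $E_Ge^{-Z}=1$, the probability of $\alpha$ under $G$ is $q=(e^\beta-1)/(e^\beta-e^{-\alpha})$. Therefore
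$$\varphi(s)e^{s\alpha}-1=(1-q)(e^{sd}-1),\qquad1-\varphi(s)e^{-s\beta}=q(1-e^{-sd}).$$
Substitution gives
$$\xi_+=\xi_0e^{-\beta},\qquad\xi_-=\xi_0e^{-\beta-sd}.\tag{A.10}$$
By (A.7), $T(u)>1$ exactly when
$$\frac{\beta/d}{1+s}<u<\frac{\beta/d+s}{1+s}.\tag{A.11}$$
This interval lies in $(0,1)$ and has length $s/(1+s)$.

*Step 4: The four claims.* For the naive score, (A.11) is $I=(\frac{1-\eta}2,\frac{1+\eta}2)$. Outside any fixed neighborhood of its endpoints, (A.8) determines the sign of $H_{n+1}-H_n$ for large $n$. Applying Step 1 and shrinking the neighborhoods proves (a).

For (b), let $u_n$ stay away from $0$ and $1-\theta$ on the circle. For large $n$, we then have $y_n=y^*+du_n$ and $y_{n+1}=y^*+du_{n+1}$. Hence $t_{n+1}-t_n=\delta+o(1)$, where $\delta=a$ if $u_n<1-\theta$ and $\delta=-a$ if $u_n>1-\theta$. By (A.1) and (A.6),
$$\frac{L_{n+1}}{L_n}=\varphi(s)e^{-(1-s)\delta}+o(1).\tag{A.12}$$
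The leading term is less than one when $\delta=a$. When $\delta=-a$, it equals $m(1+e^{(1-2s)a})$, which exceeds one because $s<\frac12<m$. So the price falls and $L_n$ rises on the arc $(1-\theta,1)$, and the opposite happens on $(0,1-\theta)$. This proves (b).

By Lemma 2, $\frac12<1-\theta<\frac{1+\eta}2$. The arc $(1-\theta,1)$ therefore meets $I$ in an interval of length $(\eta+2\theta-1)/2$. This proves (c).

For (d), note that $u_{n+2}-u_n\to-(1-2\theta)$ modulo one. Choose a closed subinterval of $I$ longer than $1-2\theta$. For large $n$, the sequence $u_n,u_{n+2},\dots$ travels around the circle in a bounded number of steps and cannot jump over this subinterval. So the gaps are bounded. The circular distance between $u_n$ and $u_{n+1}$ tends to $\theta>\eta$, so consecutive reviews are eventually never both harmful. ∎

### Proof of Proposition 3

(a) If $Z^S$ is not lattice, $y_n$ converges to the minimizer of $f$. By (A.6), the successive ratios of $1-H_n$ and of $L_n$ tend to $e^{-R}$ and $e^{-2R}$.

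If $Z^S$ is lattice, its support is symmetric, so $\alpha\in\{0,d/2\}$. The case $\alpha=d/2$ makes $F$ exceptional. For $\alpha=0$, taking $\delta=0$ in (A.8) gives
$$T\le\frac{\xi_0+\varphi(s)}{\xi_0+1}<1,$$
so $H_n$ eventually increases.

For the bad firm, let $\delta_n=\tau_{n+1}+y_{n+1}-\tau_n-y_n\in d\mathbb Z$. All limit points of $y_n$ lie in $[y^*,y^*+d]$, so $\liminf\delta_n\ge R-d>-d$. Thus $\delta_n\ge0$ eventually. Formula (A.12) holds with $\delta=\delta_n$ and gives $\limsup L_{n+1}/L_n\le\varphi(s)<1$.

(b) Write $X_n^S=\ell W_n$, where $\ell=\log\frac h{1-h}$. Under $G$, the walk $W_n$ takes steps $1,0,-1$ with probabilities $\frac h2,\frac12,\frac{1-h}2$. Hence $P_G(W_n=j)=e^{j\ell/2}g_n(j)$, where $g_n$ is the $n$-fold convolution of $(\gamma,\frac12,\gamma)$ and $\gamma=\frac12\sqrt{h(1-h)}<\frac12$. Convolution preserves symmetric unimodality, so $g_n(j-1)\ge g_n(j)$ for $j\ge1$.

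If $H_n>\max\{p(0),0\}$, the optimal price is $p(j\ell)>0$ for some $1\le j\le n$. At that price, one more review changes sales by
$$\tfrac h2P_G(W_n=j-1)-\tfrac{1-h}2P_G(W_n=j)\ \ge\ \tfrac12\big(\sqrt{h(1-h)}-(1-h)\big)P_G(W_n=j)>0.$$
So $H_{n+1}>H_n$, and induction completes the proof. ∎

### Proof of Proposition 4

The arguments for $H_n$ in the nonlattice case and the case $\alpha=0$ of Proposition 3(a) did not use symmetry. They prove (a).

Let $\alpha>0$. The variable $e^{-Z}$ has mean one under $G$ and takes no value in $(e^{-\alpha},e^\beta)$. Outside this interval, the strictly concave function $x^s$ lies below the line through its values at the two endpoints, and touches it only there. Taking expectations,
$$\varphi(s)\le qe^{-s\alpha}+(1-q)e^{s\beta},\qquad q=\frac{e^\beta-1}{e^\beta-e^{-\alpha}},$$
with equality exactly when $Z\in\{\alpha,-\beta\}$. By maximality of $d$, this is equivalent to $Z$ being two-valued.

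The calculation leading to (A.10) now gives $\xi_+\le\xi_0e^{-\beta}$ and $\xi_-\ge\xi_0e^{-\beta-sd}$. Both inequalities are strict unless $Z$ is two-valued. So the set of $u$ satisfying (A.9) is a possibly empty subinterval of (A.11). By (A.7), its length is
$$\frac{\log\max\{1,\xi_+/\xi_-\}}{(1+s)d}.$$
Since $T=1$ at no more than two points, equidistribution proves (b). It also proves the bound and the equality case in (c).

Because $s<1$, the share is below $\frac12$. For two-valued scores with $\alpha$ fixed and $\beta\to\infty$, we have $\varphi(x)\to e^{-x\alpha}$ uniformly on compact subsets of $[0,1)$. The limiting objective $\alpha x/(1+x)$ in (1) is strictly increasing. Hence $s\to1$ and the share tends to $\frac12$.

For symmetric formats, $\varphi(x)=\varphi(1-x)$, so $(\log\varphi)'(\frac12)=0$. Then (A.1) and convexity give $s<\frac12$, and the share is below $\frac13$. Lemma 2 shows that $\frac13$ is approached. ∎

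### Proof of Proposition 5

Let $K_n$ be the number of favorable reviews. Put $G_n(k)=P_G(K_n\ge k)$ and $B_n(k)=P_B(K_n\ge k)$, and define
$$k_n=\max\{k:B_n(k)>v\},\qquad\hat H_n=v\,\frac{G_n(k_n)}{B_n(k_n)}.$$
The law of large numbers gives $k_n/n\to1-m$ and $G_n(k_n)\to1$. The largest binomial atom tends to zero, so $B_n(k_n)\to v$ and $\hat H_n\to1$. Under the prior $\mu$, a consumer with count $k_n$ is willing to pay $p((2k_n-n)a)$, which tends to $v$.

The bad firm earns at least $v$ in every PBE. Suppose it earns more. As in Lemma 1, there is then a price that is optimal for both types and induces a belief of at most $\mu$. The bad firm's sales at this price exceed $v$, so some consumer with count at most $k_n$ buys. The price, and hence the good firm's profit, is at most $v+o(1)$. The equilibria constructed below give profits tending to one, so we need only consider equilibria in which $B$ earns exactly $v$.

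(a) If a price reveals $G$ and makes sales, everyone buys. It is then at most $v$, since otherwise $B$ would imitate. At a price $P$ used by both types, buyers follow a cutoff $k$, with $PB_n(k)=v$ and $P<1$. So $k\le k_n$. The ratio $G_n(k)/B_n(k)$ increases in $k$, and therefore $G$ earns at most $\hat H_n$.

To attain this bound, let $G$ charge $P=v/B_n(k_n)<1$, and let $B$ mix between $P$ and $v$. As the weight on $P$ falls from one to zero, willingness to pay at count $k_n$ rises continuously from $v+o(1)$ to $1$. For large $n$, some weight makes it equal to $P$. With all other prices attributed to $B$, this is a PBE in which $G$ earns $\hat H_n$.

Since $K_n\le K_{n+1}\le K_n+1$, we have $k_{n+1}\in\{k,k+1\}$, where $k=k_n$. The event $\{K_n\ge k\}$ has likelihood ratio at least $e^{(2k-n)a}$.

- If $k_{n+1}=k$, the buying event gains the histories with $K_n=k-1$ and a favorable last review. These have the smaller likelihood ratio $e^{(2k-n-1)a}$, so $\hat H_{n+1}<\hat H_n$.
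- If $k_{n+1}=k+1$, the buying event loses the histories with $K_n=k$ and an unfavorable last review. These have the same smaller ratio, so $\hat H_{n+1}>\hat H_n$.

Because $k_n/n\to1-m$, the first case has limiting frequency $m$.

(b) At any price in $[0,1]$, the product of the price and a consumer's purchase probability is a randomized test of $B$ against $G$. Its size is the bad firm's profit at that price, which is at most $v$. Its power is the good firm's profit. So $G$ earns at most the greatest power of a test of size $v$.

This bound is attained. Let $G$ charge $1$ and $B$ charge $v$, with all other prices attributed to $B$. At price $1$ consumers are indifferent, and they buy according to the most powerful test of size $v$. Neither type gains by deviating. The greatest power tends to one, and it is nondecreasing in $n$ because a test can ignore a review. ∎
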